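# Iterated GDR-learners: Sharp Stability Windows for Generative Models Used as Their Own Nuisance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative doubly-robust learner (GDR-learner) takes one generative model as a nuisance function and returns another. We ask what happens when the output is fed back as the next nuisance function. The answer depends on the ratio $r$ of the true to the estimated propensity score, and we determine exactly which ratios make this loop stable for every model class. For generative adversarial networks, the window is $0.706\ldots<r<1.329\ldots$. For likelihood-based models whose densities are at most $B\ge4$ times the target density, it is $\frac{B}{B-1}-\frac1{\log B}<r<\frac{B}{B-1}$. Inside the window, the error decays geometrically from any starting point to a constant multiple of the approximation error, with no convexity or smoothness assumption. Beyond its endpoints, a class of three densities containing the truth can trap the loop forever. The results also give sharp global thresholds for retraining generative models on their own samples.

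## 1 Introduction

Generative models can estimate the conditional distributions of potential outcomes (CDPOs) from observational data. The GDR-learners of Melnychuk & Feuerriegel (2025) do so in two stages. A propensity score and a generative model of the outcome are fitted first. Both then enter a doubly-robust loss for a second generative model.

This construction has an unusual feature: its nuisance function and its output are objects of the same kind. Melnychuk & Feuerriegel (2025, Remark 2) use this to argue that tying the two models together yields the inverse propensity of treatment weighted (IPTW) learner. That is a statement about fixed points, and it leaves the dynamics open:

> *If a GDR-learner is retrained repeatedly with its last output as the nuisance function, does it correct its own mistakes? How wrong may the propensity score be?*

Double robustness suggests that each round multiplies the outcome error by the propensity error, so that any ratio $r=\pi/\hat\pi$ in $(0,2)$ should do. However, each round also projects onto a model class, and classes of deep generative models are not convex. We show that the correct range is smaller and depends on the generative loss (Table 1).

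Our **contributions** are as follows. **(1)** We reduce stability over all model classes and all trajectories to an inequality in two real variables. **(2)** We solve this inequality for conditional generative adversarial networks (CGANs) and conditional normalizing flows (CNFs). **(3)** We identify the objective behind the loop. For CGANs, it is a skewed Jensen–Shannon divergence, and the fixed point generally differs from the IPTW-learner.

**Table 1: Propensity ratios for which the loop is stable.**

| Second-stage loss | Model class | Range of $r$ | Guarantee |
|---|---|---|---|
| Likelihood (classical) | smooth, parametric | $(0,2)$ | local |
| $L_p$ distance (standard argument) | any | $(1/2,\,3/2)$ | global |
| **CGAN (this paper)** | any | $(0.706\ldots,\,1.329\ldots)$ | global, sharp |
| **CNF (this paper)** | any with density ratios $\le B$ | $\big(\frac B{B-1}-\frac1{\log B},\,\frac B{B-1}\big)$ | global, sharp |

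## 2 Related Work

**Doubly-robust generative modeling.** Doubly-robust density projections were developed by Kennedy et al. (2023). Deep versions include the GDR-learners, DoubleGen (Luedtke & Fukumizu, 2025), and OrthoGen (Garriga et al., 2026). Their guarantees concern given nuisance estimates. Generated outcomes are reused across time points in recursive estimation (Rutgers & Singh, 2026), but each stage then has a different target. Rotnitzky et al. (2025) describe when doubly-robust and weighting estimators coincide algebraically.

**Expectation–maximization (EM).** For the likelihood and $r\le1$, the loop is an EM algorithm (Dempster et al., 1977). For $r>1$, it is over-relaxed EM, which converges locally for relaxation factors below 2 (Peters & Walker, 1978; Salakhutdinov & Roweis, 2003). For projections in a norm, non-convexity costs a factor of 2 in the contraction rate (e.g., Oymak et al., 2018).

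**Self-consuming generative models.** The closest work is by Bertrand et al. (2024). They prove local stability of likelihood retraining in smooth parametric families when enough real data is retained. Ferbach et al. (2024) obtain global results for models of unlimited capacity. Barzilai & Shamir (2025) show that iterated maximum likelihood on accumulating data is consistent under regularity conditions and can collapse without them.

**Proof techniques.** Our argument combines the rearrangement inequality of Lorentz (1953) with a storage function in the sense of Willems (1972). Rearrangement inequalities were used to study feedback systems by Willems & Brockett (1968).

**Research gap.** We know of no earlier necessary and sufficient condition for global stability of such a loop over arbitrary model classes, under either the adversarial or the likelihood loss.

## 3 Iterated GDR-learners

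**Notation.** We write $x_+=\max(x,0)$ and use natural logarithms. For $p,q\ge0$, let
$$j(p,q)=p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}.$$
For two densities, $\int j$ is twice their Jensen–Shannon divergence.

**Problem setup and causal estimand.** We observe covariates $X$, a treatment $A$, and an outcome $Y$. Fix a treatment value $a$ and covariates $V\subseteq X$. Let $\pi(x)=\mathbb P(A=a\mid x)$, and let $\xi(y\mid x)$ be the density of $Y$ given $X=x$ and $A=a$. Under consistency, overlap, and unconfoundedness, the CDPO has density $\mathbb E[\xi(y\mid X)\mid V=v]$.

With $w=\mathbb 1\{A=a\}/\hat\pi(X)$, the GDR risk of a candidate density $g'(y\mid v)$ is
$$\mathbb E\Big[w\,\phi(Y,V)+(1-w)\int\phi(y,V)\,\hat\xi(y\mid X)\,dy\Big].\tag{1}$$
A CNF maximizes (1) with $\phi=\log g'$. A CGAN uses $\phi=\log d+\int g'\log(1-d)\,dy$, maximizes over the discriminator $d(y\mid v)$, and minimizes over $g'$.

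**The loop.** We keep $\hat\pi$ fixed. Given $g_k$, we fit $g_{k+1}$ in a class $\mathcal G$ using the nuisance function
$$\hat\xi(y\mid x)=g_k(y\mid v)+\zeta(y\mid x).$$
Here, $\zeta$ is a fixed function with $\mathbb E[\zeta(y\mid X)\mid V]=0$ and $\int\zeta\,dy=0$. The main case is $V=X$, where $\zeta=0$. For smaller $V$, one can take $\zeta=0$. If the law of $X$ given $V$ is available, one can also take a first-stage outcome model minus its conditional mean given $V$.

Define the *propensity ratio* and the *target density* by
$$r(v)=\mathbb E\Big[\frac{\pi}{\hat\pi}\,\Big|\,v\Big],\qquad \mu(y\mid v)=\mathbb E[\xi\mid v]+\frac{\operatorname{Cov}(\pi/\hat\pi,\ \xi-\zeta\mid v)}{r(v)}.$$
Thus, $\mu$ is the CDPO whenever either $\pi/\hat\pi$ or $\xi-\zeta$ depends on $x$ only through $v$. This always holds for $V=X$. We assume $\mu\ge0$, which is automatic in these cases and when $\zeta=0$.

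Finally, let $m_g=r\mu+(1-r)g$ be the *pseudo-density*, and set
$$Q(g'\mid g)=\mathbb E\int\big[\ell(m_g,g')-\ell(m_g,\mu)\big]dy,\qquad \ell(p,q)=\begin{cases}q-p\log q&\text{for CNFs},\\ j(p_+,q)&\text{for CGANs}.\end{cases}$$

**Lemma 1 (One round).** *With nuisance function $g+\zeta$, the CNF minimizes $Q(\cdot\mid g)$. If the discriminator ranges over all functions with values in $[\tau,1-\tau]$, the CGAN objective equals $Q(g'\mid g)$ up to a term free of $g'$ and a uniform $O(\tau)$ error.*

We study CGANs in the limit $\tau\to0$. The error of a model is $D(g)=Q(g\mid\mu)$. This is the expected Kullback–Leibler divergence $\mathrm{KL}(\mu\,\|\,g)$ for CNFs, and twice the expected Jensen–Shannon divergence for CGANs.

**Stability.** For CNFs, we fix $B\ge4$ and call $g$ *admissible* if $g\le B\mu$ and $D(g)<\infty$. For CGANs, every density is admissible. A *$\Delta$-run* starts from an admissible $g_0$ and chooses $g_{k+1}\in\mathcal G$ with
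$$Q(g_{k+1}\mid g_k)\le\inf_{g\in\mathcal G}Q(g\mid g_k)+\Delta.$$
The tolerance $\Delta\ge0$ accounts for errors in sampling, optimization, and the discriminator.

**Definition 1.** A compact interval $I\subset(0,\infty)$ is *stable* if there are $C<\infty$ and $\rho\in(0,1)$, depending only on $I$ (and on $B$ for CNFs), with the following property. Whenever $r(V)\in I$ almost surely, every $\Delta$-run in every class $\mathcal G$ of admissible densities satisfies
$$D(g_k)\le C\Big(\rho^kD(g_0)+\inf_{g\in\mathcal G}D(g)+\Delta\Big)\quad\text{for all }k.\tag{2}$$

## 4 Naïve analysis of the loop

**Ignoring the projection.** If $g_{k+1}=m_{g_k}$ in every round, then $g_k-\mu=(1-r)^k(g_0-\mu)$. This gives the classical range $0<r<2$.

**Using the triangle inequality.** Suppose that $\mu\in\mathcal G$ and each round projects in an $L_p$ norm. Then $\|g_{k+1}-\mu\|\le2\|m_{g_k}-\mu\|$, which gives a contraction for $\sup|r-1|<1/2$. For CGANs with $r\le1$, the same argument in the Jensen–Shannon metric requires $\inf r>3/4$, which is not sharp.

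**A trap.** Neither argument is valid for the likelihood. For constant $r$,
$$Q(g\mid g)=r\,\mathrm{KL}(\mu\,\|\,g)-(1-r)\,\mathrm{KL}(g\,\|\,\mu),\qquad Q(\mu\mid g)=0.$$
Take two outcomes, with $\mu=(1-10^{-7},10^{-7})$, $g=(1/2,1/2)$, and $r=0.9$. Then $Q(g\mid g)\approx0.624-0.737<0$. In the class $\{\mu,g\}$, the wrong model reproduces itself forever, although the truth is available and the data are unlimited.

## 5 Stability of iterated GDR-learners

### 5.1 Theoretical properties

Consider a point $(v,y)$ where the current and the next model have density ratios $s=g/\mu$ and $t=g'/\mu$. The integrand of $Q(g'\mid g)$ is then $\mu\,c_r(s,t)$, where
$$c_r(s,t)=\ell(m(s),t)-\ell(m(s),1),\qquad m(s)=r+(1-r)s.$$
Let $h(t)=c_r(1,t)$, which does not depend on $r$, and let $F_r(s,t)=c_r(s,t)+c_r(t,s)$. We define the *margin*
$$\kappa(r)=\inf_{(s,t)\ne(1,1)}\frac{F_r(s,t)}{h(s)+h(t)},$$
where $s,t\in(0,B]$ for CNFs and $s,t\in(0,\infty)$ for CGANs. The margin only tests whether the loop can alternate between two values. Our first result says that no other failure needs to be considered.

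**Theorem 1 (Two-point criterion).**

*(a) An interval $I$ is stable if and only if $\kappa:=\inf_{r\in I}\kappa(r)>0$. In that case, (2) holds with $\rho=1-\kappa/2$.*

*(b) If $\kappa(r)<0$, there is a problem with constant propensity ratio $r$ and a class of at most three densities, containing the true CDPO, in which every exact run from some $g_0$ has $D(g_k)=D(g_0)>0$ for all $k$. The densities are bounded away from zero and infinity, and $D(g_0)$ can be arbitrarily small.*

*Proof.* See Appendix B.2. ∎

Let $r_-\approx0.7062$ and $r_+\approx1.3291$ be the unique solutions in $(0,1)$ and $(1,2)$, respectively, of
$$j(1-r_-,1)=(1-r_-)\log2,\qquad j\Big(r_+,\frac{r_+}{r_+-1}\Big)=j(r_+,1)+\log2.$$

**Theorem 2 (Sharp stability windows).** *A compact interval is stable if and only if it is contained in*
$$(r_-,\,r_+)\quad\text{for CGANs},\qquad\quad\Big(\frac B{B-1}-\frac1{\log B},\ \frac B{B-1}\Big)\quad\text{for CNFs}.$$
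*Outside the closure of the window, $\kappa(r)<0$. The failure in Theorem 1(b) can be taken to be a wrong fixed point below the window and a cycle of length two above it.*

*Proof.* See Appendix B.3. ∎

**Interpretation.** Inside the window, the propensity score may be inconsistent in an arbitrary pattern across $v$, and the initial model may be any admissible density. The loop still recovers $\mu$ as accurately as the class and the tolerance allow, up to a constant. A CGAN tolerates a ratio within 29% of one, whatever the outcome dimension or the generator class.

The likelihood has no such universal tolerance. Its window has width exactly $1/\log B$ and shrinks to the point $r=1$ as $B\to\infty$. The lower side matters in practice, because flooring small propensity scores pushes $r$ below one. Averaging past models cannot repair a failure there, since the failure is a fixed point.

### 5.2 Fixed points and the IPTW-learner

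For $0<\alpha<1$ and $\bar g=\alpha\mu+(1-\alpha)g$, the skewed Jensen–Shannon divergence (Lin, 1991) is
$$\mathrm{JS}_\alpha(\mu,g)=\alpha\,\mathrm{KL}(\mu\,\|\,\bar g)+(1-\alpha)\,\mathrm{KL}(g\,\|\,\bar g).$$
Huszár (2015) related it to adversarial training with unbalanced classes. Define
$$J(g)=\mathbb E\big[r\,\mathrm{KL}(\mu\,\|\,g)\big]\ \text{ for CNFs},\qquad J(g)=\mathbb E\Big[\frac{\mathrm{JS}_{r/2}(\mu,g)}{1-r/2}\Big]\ \text{ for CGANs}.$$

**Theorem 3 (Objective of the loop).** *For $0<r<2$, the integrands of $Q(\cdot\mid g)$ and $J$ have the same derivative at $g$ wherever $g>0$ and $m_g\ge0$. If $r\le1$ almost surely, then all admissible $g,g'$ satisfy*
$$J(g')-J(g)\le Q(g'\mid g)-Q(g\mid g).$$

*Proof.* See Appendix B.4. ∎

**Remark on IPTW-learners.** Let $\zeta=0$. For CNFs, $J$ is the IPTW objective, and the inequality is the usual monotonicity of EM. For CGANs, the IPTW-learner minimizes $\mathbb E[r\,\mathrm{JS}_{1/2}(\mu,g)]$ instead. The identification in Melnychuk & Feuerriegel (2025, Remark 2) therefore holds for CGANs when $r=1$, but not in general.

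For example, take $\mu=(\frac12,\frac12,0)$, $g_\theta=(1-2\theta,\theta,\theta)$ with $0<\theta<\frac12$, and a constant $r\le1$. Since $Q(\cdot\mid g)$ is convex, the fixed points are the stationary points of $J$. With $\beta=r/(4-2r)$, these solve
$$\Big(1+\frac{\beta}{1-2\theta}\Big)^2=1+\frac\beta\theta,\qquad\text{that is,}\qquad 8\theta^2-(6+\beta)\theta+1=0.$$
At $r=3/4$, this gives $\theta\approx0.220$. The IPTW-learner returns $\theta\approx0.206$ for every constant $r$.

### 5.3 Instantiations

**Regression-adjusted learners.** Setting $\hat\pi\equiv1$ turns (1) into the regression-adjusted loss, with $r=\pi$ when $V=X$. Iterating it with CGANs is thus stable exactly when the propensity score is bounded below by a constant greater than $r_-$. This cannot hold for both treatment arms.

**Retraining on synthetic data.** With no covariates and $r=1-\lambda$, each model is trained on a mixture of real data and a fraction $\lambda$ of samples from its predecessor. By Theorem 2, this is stable over all classes exactly when
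$$\lambda<1-r_-\approx0.2938\ \text{ for GANs},\qquad \lambda<\frac1{\log B}-\frac1{B-1}\ \text{ for maximum likelihood}.$$

**Variational autoencoders and diffusion models.** These use $\phi=\log g'-\mathrm{IG}$ in (1), where $\mathrm{IG}(y,v)\ge0$ is the inference gap of the model.

**Corollary 1 (Variational losses).** *Let $r(V)$ lie in a compact subinterval of the CNF window, and let all model densities be admissible. If each round maximizes the variational risk up to $\Delta$, then (2) holds with $D(g)+\mathbb E\int\mu\,\mathrm{IG}\,dy$ inside the infimum.*

**Finite samples.** The same observations can be reused in every round without an accumulation of error.

**Corollary 2 (Reusing the sample).** *Let $\zeta=0$, let $\hat\pi\ge\varepsilon>0$ be fixed, and let $r(V)$ lie in a compact subinterval $I$ of the CNF window. Let $\mathcal G$ be finite, with $\mu/B\le g\le B\mu$ for all $g\in\mathcal G$. Suppose that each round maximizes the empirical version of (1) on the same $n$ i.i.d. observations. With probability at least $1-\delta$, for all $g_0\in\mathcal G$ and all $k$,*
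$$D(g_k)\le C_{I,B,\varepsilon}\Big((1-\kappa/2)^kD(g_0)+\min_{g\in\mathcal G}D(g)+\frac{\log(|\mathcal G|/\delta)}n\Big).$$

*Proofs.* See Appendix B.5. ∎

**Conclusion.** A GDR-learner corrects its own mistakes, uniformly over model classes, exactly when the propensity ratio lies in an explicit window. The windows are worst-case, so a particular class may tolerate more. They presume approximate global optimization in each round, and we have not shown sharpness for diffusion models specifically. We also do not claim that iterating is statistically better than fitting the IPTW-learner once.

## A Background materials

**The function $j$.** It is continuous, symmetric, and homogeneous of degree one, with $j(p,0)=p\log2$ and $\partial_qj=\log\frac{2q}{p+q}$. Expanding the logarithms gives
$$j(p,q)=(p+q)\sum_{i\ge1}\frac1{2i(2i-1)}\Big(\frac{p-q}{p+q}\Big)^{2i},\qquad\text{so}\qquad\frac{(p-q)^2}{2(p+q)}\le j(p,q)\le\frac{(p-q)^2}{p+q}.\tag{3}$$
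Moreover, $\sqrt j$ satisfies the triangle inequality on $[0,\infty)$ (Endres & Schindelin, 2003).

**Rearrangement.** A function $c$ is *submodular* if $c(s,t)+c(s',t')\le c(s,t')+c(s',t)$ whenever $s\le s'$ and $t\le t'$. It is *supermodular* if the reverse inequality holds. For $x_1\le\dots\le x_N$, the sum $\sum_ic(x_i,x_{\iota(i)})$ is minimized over permutations $\iota$ by the identity in the first case and by the reversal in the second (Lorentz, 1953). This follows by exchanging one wrongly ordered pair at a time.

For both losses, $\partial_q\ell(p,q)$ is nonincreasing in $p$, so $\ell$ is submodular. Hence, $c_r$ is submodular for $r\le1$ and supermodular for $r\ge1$. In particular,
$$\kappa(r)=\inf_{t\neq 1}\frac{c_r(t,t)}{h(t)}\qquad\text{for }r\le1.\tag{4}$$

## B Theoretical results

We prove pointwise inequalities where all densities are positive. For CGANs, they extend to zero values by continuity and homogeneity. For CNFs, admissible densities vanish on $\{\mu=0\}$, where the integrands are taken to be zero, and are positive almost everywhere else. All integrals are finite, by (3) for CGANs and by admissibility for CNFs.

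### B.1 Proof of Lemma 1

Conditioning on $X$ and then on $V$ shows that (1) equals $\mathbb E\int\phi\,\tilde m\,dy$, where
$$\tilde m=\mathbb E\Big[\frac\pi{\hat\pi}\xi+\Big(1-\frac\pi{\hat\pi}\Big)(g+\zeta)\,\Big|\,V\Big]=\mathbb E\Big[\frac\pi{\hat\pi}(\xi-\zeta)\,\Big|\,V\Big]+(1-r)g=m_g.$$
Since $\int g'\,dy=1$, this proves the claim for CNFs.

For CGANs, we maximize $m\log d+g'\log(1-d)$ pointwise, with $m=m_g$. If $m\ge0$, the unconstrained maximum is $j(m,g')-(m+g')\log2$. Restricting $d$ to $[\tau,1-\tau]$ loses at most $(m+g')\log\frac1{1-\tau}$. If $m<0$, the maximum is $m\log\tau+g'\log(1-\tau)$, while $j(0,g')-g'\log2=0$. Integrating proves the claim. ∎

### B.2 Proof of Theorem 1

Note that $\kappa(r)\le1$, as is seen by taking $s=1$.

**Lemma 2 (Storage function).** *Let $r(V)\in I$ and $\kappa=\inf_{r\in I}\kappa(r)>0$. For admissible $g_0,g_1,\dots$, write $D_k=D(g_k)$ and $Q_k=Q(g_{k+1}\mid g_k)$. If $\Delta'\ge0$ and*
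$$Q_k\le\frac{\kappa^2}4(D_k+D_{k+1})+\Delta'\quad\text{for all }k,\tag{5}$$
*then $D_k\le\kappa^{-1}(1-\kappa/2)^kD_0+3\kappa^{-2}\Delta'$.*

*Proof.* Fix $(v,y)$ and $i\le k$, and let $t_l=g_l/\mu$. Arrange the numbers $1,t_i,\dots,t_k$ in a cycle. Since $c_r(1,t_i)=h(t_i)$ and $c_r(t_k,1)=0$, the sum of $c_r$ around the cycle is
$$h(t_i)+\sum_{l=i}^{k-1}c_r(t_l,t_{l+1}).$$
Sort the same numbers as $x_1\le\dots\le x_N$. By rearrangement, this sum is at least $\sum_lc_r(x_l,x_{\iota(l)})$, where $\iota$ is the identity or the reversal. Both permutations are their own inverses, so
$$\sum_lc_r(x_l,x_{\iota(l)})=\frac12\sum_lF_r(x_l,x_{\iota(l)})\ge\kappa\sum_lh(x_l).$$
Multiplying by $\mu$ and integrating gives
$$D_i+\sum_{l=i}^{k-1}Q_l\ge\kappa\sum_{l=i}^kD_l.\tag{6}$$

Now define
$$S_k=\min_{0\le i\le k}\Big\{D_i+\sum_{l=i}^{k-1}(Q_l-\kappa D_l)\Big\}.$$
By (6), $S_k\ge\kappa D_k$, and the choice $i=k$ gives $S_k\le D_k$. Keeping the minimizing index for one more step yields
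$$S_{k+1}\le S_k+Q_k-\kappa D_k\le(1-\kappa)S_k+Q_k.$$
Inserting (5) and $D_l\le S_l/\kappa$, we obtain $(1-\kappa/4)S_{k+1}\le(1-3\kappa/4)S_k+\Delta'$. Therefore, $S_{k+1}\le(1-\kappa/2)S_k+\frac43\Delta'$. Iterating from $S_0=D_0$ proves the claim. ∎

**Lemma 3 (Comparison with a fixed model).** *There is a constant $M$, depending only on $I$ and $B$, such that all admissible $g,g^\circ$ satisfy*
$$Q(g^\circ\mid g)\le M\Big(D(g^\circ)+\sqrt{D(g)D(g^\circ)}\Big).$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to show $c_r(s,t)\le M\big(h(t)+\sqrt{h(s)h(t)}\big)$. Let $u=r-1$.

For CNFs, $h(t)=t-1-\log t$ and $c_r(s,t)=h(t)+u(s-1)\log t$. The claim follows from the elementary bounds $|s-1|\le\min\{B,\sqrt{2Bh(s)}\}$ and $|\log t|\le\sqrt{3h(t)}+3h(t)$.

For CGANs, the triangle inequality gives $c_r(s,t)\le h(t)+2\sqrt{j(m(s)_+,1)\,h(t)}$. By (3),
$$j(m(s)_+,1)\le\max(|u|,u^2)\min\big(|s-1|,|s-1|^2\big)\le6\max(|u|,u^2)\,h(s).\qquad∎$$

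**Sufficiency in (a).** For any $g^\circ\in\mathcal G$, a $\Delta$-run satisfies
$$Q_k\le Q(g^\circ\mid g_k)+\Delta\le\frac{\kappa^2}4D_k+\Big(M+\frac{M^2}{\kappa^2}\Big)D(g^\circ)+\Delta.\tag{7}$$
Apply Lemma 2 and take the infimum over $g^\circ$.

**Necessity in (a), and part (b).** Fix $r$ and a pair $(s,t)$ from the definition of $\kappa(r)$. Take $V=X$, constant scores with $\pi/\hat\pi=r$, and a uniform outcome on $[0,1]$, so that $\mu=1$.

Choose two disjoint intervals of small length $\eta$. Let $g^+$ equal $s$ on the first and $t$ on the second, and let $g^-$ exchange these values. Elsewhere, both equal the constant $1+O(\eta)$ that makes them densities. Set $\mathcal G=\{\mu,g^+,g^-\}$. Both $c_r$ and its gradient vanish at $(1,1)$, so
$$Q(g^\mp\mid g^\pm)=\eta F_r(s,t)+O(\eta^2),\qquad D(g^+)=D(g^-)=\eta\big(h(s)+h(t)\big)+O(\eta^2).$$

Recall that $Q(\mu\mid\cdot)=0$. The sequence that starts at $g^+$ and always picks the better of $g^+$ and $g^-$ is therefore a $\Delta$-run with $\Delta=Q(g^-\mid g^+)_+$. If (2) holds, letting $k\to\infty$ and then $\eta\to0$ gives $h(s)+h(t)\le C\,F_r(s,t)_+$. Hence, $\kappa(r)\ge1/C$ for every $r\in I$.

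If $F_r(s,t)<0$, then for all small $\eta$, an exact run from $g^+$ never selects $\mu$. This proves (b). For $r<1$, equation (4) lets us take $s=t$, which gives a fixed point. For $r>1$, supermodularity gives $c_r(x,x)\ge h(x)$ for all $x$. Thus, $Q(g^\pm\mid g^\pm)>0$, and the run alternates. ∎

### B.3 Proof of Theorem 2

We show that $\kappa(r)$ is bounded away from zero on compact subsets of the window, is nonpositive at its endpoints, and is negative beyond them. Theorem 1 then gives the result.

**(a) CNFs, $r\le1$.** Let $\lambda=1-r$. Then
$$c_r(t,t)=(t-1)\log t\cdot\big(\gamma(t)-\lambda\big),\qquad\gamma(t)=\frac1{\log t}-\frac1{t-1}.$$
The function $\gamma$ is decreasing, because its derivative in $x=\log t$ is $(2\sinh(x/2))^{-2}-x^{-2}<0$. By (4), $\kappa(r)=0$ at $\lambda=\gamma(B)$, which is the lower endpoint, and $\kappa(r)<0$ for larger $\lambda$. Since $F_r$ is affine in $r$ and $F_1=h(s)+h(t)$, we get $\kappa(r)\ge1-\lambda/\gamma(B)$ for $0\le\lambda\le\gamma(B)$.

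**(b) CNFs, $r\ge1$.** We first show that $F_r\ge0$ at $u=r-1=1/(B-1)$. This is clear if $s$ and $t$ lie on the same side of $1$, so let $s<1<t\le B$. Put $z=t-1$, $L=\log t$, $q=1-uz\ge0$, and $p=1+uL$. Then
$$F_r=h(t)+p(s-1)-q\log s\ \ge\ h(t)-\Big(q\log\frac qp-q+p\Big)\ \ge\ h(t)-\frac{u^2(z+L)^2}{1+uL}.$$
The first inequality minimizes over $s>0$, and the second uses $\log x\le x-1$. The last fraction increases in $u$, and $u\le\min(1/3,1/z)$.

- If $z\ge3$, the fraction is at most $1+L/z\le1+\frac{\log4}3<3-\log4\le h(t)$.
- If $z\le3$, it suffices to show $(z+L)^2\le(9+3L)h(t)$. Since $z=h(t)+L$, this is equivalent to $4L^2\le(10-e^L)h(t)$. We have $h(t)\ge\frac{L^2}2(1+\frac L3)$. The function $(10-e^L)(1+\frac L3)$ is concave on $[0,\log4]$ and exceeds $8$ at both ends, which proves the inequality.

As $F_r$ is affine in $r$, it follows that $\kappa(r)\ge1-(B-1)(r-1)$ for $1\le r\le B/(B-1)$.

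For the converse, take $t=B$ and let $s\downarrow0$. At $r=B/(B-1)$, $F_r$ stays bounded while $h(s)\to\infty$, so $\kappa(r)=0$. For larger $r$, we have $q<0$ and $F_r\to-\infty$.

**(c) CGANs, $r\le1$.** Clearly, $\kappa(1)=1$. Let $\lambda=1-r>0$ and $m=1+\lambda(t-1)$, so that $c_r(t,t)=j(m,t)-j(m,1)$. Taylor's formula gives
$$j(1,1+x)=x^2\omega(x),\qquad\omega(x)=\int_0^1\frac{(1-\tau)\,d\tau}{(1+\tau x)(2+\tau x)},$$
and $\omega$ is decreasing. Put $x=(t-1)/m<1/\lambda$. By homogeneity,
$$\frac{j(m,1)}{j(m,t)}=\frac{\lambda^2\,\omega(-\lambda x)}{r^2\,\omega(rx)}.$$
This increases in $x$. Its limit as $x\uparrow1/\lambda$, that is, as $t\to\infty$, is $R(\lambda)=\lambda\log2/j(\lambda,1)$. The function $R$ increases strictly from $0$ to $\infty$ on $(0,1)$ and equals one at $\lambda=1-r_-$.

By (3) and $m+t\le2(1+t)$, we have $j(m,t)\ge r^2h(t)/4$. Hence, (4) gives
$$\kappa(r)\ge\frac{r^2}4\big(1-R(\lambda)\big)\qquad\text{for }r_-<r<1.$$
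Conversely, $c_r(t,t)/h(t)$ tends to $j(\lambda,1)/\log2-\lambda$ as $t\to\infty$. This limit is zero at $r_-$ and negative below it.

**(d) CGANs, $r\ge1$.** Let $u=r-1$. Differentiating $j$ in its first argument gives
$$c_r(s,t)=h(t)-\int_1^{m(s)_+}\log\frac{x+t}{x+1}\,dx.\tag{8}$$
If $s$ and $t$ lie on the same side of $1$, then $F_r\ge h(s)+h(t)$. By symmetry and continuity, we may thus work on $0\le s\le1\le t$. There, (8) shows that $F_r$ is nonincreasing in $r$, and strictly decreasing when $s<1<t$. With $p=m(s)$ and $q=m(t)_+$,
$$F_r(s,t)=j(p,t)-j(p,1)+j(q,s)-j(q,1).$$
At the corner $(s,t)=(0,1+1/u)$, this equals
$$\Phi(r)=j\Big(r,\frac r{r-1}\Big)-j(r,1)-\log2.$$
The function $\Phi$ is strictly decreasing on $(1,2]$, with $\Phi(1.3)\approx0.149$ and $\Phi(4/3)\approx-0.019$. So $r_+$ is well defined, and $0.3<r_+-1<1/3$.

*Step 1: $F_r\ge0$ when $u\le1/3$ and $q\ge1/4$.* Put $z=t-1$, $\sigma=1+z/2$, and $\theta=u\log\sigma$. Then $uz=1-q\le3/4$. Also, $\theta\le uz/(2\sqrt\sigma)$, because $\log\sigma\le(\sigma-1)/\sqrt\sigma$. We use three bounds:

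- By (8) and (3), $c_r(s,t)\ge z^2/(4\sigma)-\theta(1-s)$.
- We have $\theta(q-s)-j(q,s)\le\theta^2$. This is clear for $s\ge q$, and otherwise follows from $j(q,s)\ge(q-s)^2/4$.
- We have $j(q,1)\le(1-q)^2/2$. Indeed, the series in (3) shows that $j(q,1)/(1-q)^2$ decreases in $q$, and its value at $1/4$ is below $0.43$.

Writing $1-s=uz+(q-s)$ and combining these bounds,
$$F_r\ge\frac{z^2}{4\sigma}-\theta uz-\theta^2-\frac{u^2z^2}2\ge\frac{z^2}{4\sigma}\big(1-2u^2\sqrt\sigma-u^2-2u^2\sigma\big).$$
Since $u^2\sigma\le\frac19+\frac18<\frac14$, the bracket is at least $1-\frac13-\frac19-\frac12>0$.

*Step 2: $F_{r_+}\ge0$ everywhere.* For $t\ge1+1/u$, we have $q=0$, and $F_{r_+}$ increases in $t$. It therefore attains its minimum on $[0,1]\times[1,1+1/u]$. Suppose that this minimum is negative. By Step 1, $q<1/4$ at the minimizer. Also, $s\le q$ there, because both $c_r(s,t)$ and $j(q,s)$ increase in $s$ on $[q,1]$.

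If $q=0$, the minimizer is the corner, where the value is $\Phi(r_+)=0$. If $q>0$, then $t$ is an interior point, with $t\ge13/4$ and $p\le4/3$. Hence,
$$\partial_t^2F_{r_+}=\frac p{t(p+t)}-u^2\Big(\frac1{q+s}-\frac1{q+1}\Big)\le\frac{64}{715}-(0.3)^2\cdot\frac65<0,$$
which is impossible at a minimum. Both cases give a contradiction.

*Step 3: A uniform margin.* Fix $r_1\in(1,r_+)$. By Step 2 and strict monotonicity in $r$, the ratio $F_{r_1}/(h(s)+h(t))$ is positive for $s<1<t$. It equals one on the edges $s=1$ and $t=1$, and it tends to one as $t\to\infty$, uniformly in $s$. Near $(1,1)$, with $x=1-s$ and $z=t-1$,
$$\frac{F_r(s,t)}{h(s)+h(t)}=\frac{x^2+z^2-4uxz}{x^2+z^2}+o(1)\ge1-2u+o(1).\tag{9}$$
By compactness, the ratio at $r_1$ has a positive infimum. By monotonicity, the same bound holds for all $r\in[1,r_1]$.

*Step 4: Sharpness.* Approaching the corner gives $\kappa(r_+)\le0$, and $\kappa(r)<0$ for $r_+<r\le2$. For $r>2$, take $x=z\to0$ in (9). In both cases, the points can be chosen with $m(t)>0$, so the counterexamples have strictly positive pseudo-densities. ∎

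### B.4 Proof of Theorem 3

Fix $(v,y)$, write $m_x=r\mu+(1-r)x$, and let $\psi(x)$ be the integrand of $J$ at $g=x$. With $\alpha=r/2$ and $\bar x=\alpha\mu+(1-\alpha)x$,
$$\psi(x)=r\Big(x-\mu-\mu\log\frac x\mu\Big)\ \text{ for CNFs},\qquad\psi(x)=\frac{\alpha\mu\log\frac\mu{\bar x}+(1-\alpha)x\log\frac x{\bar x}}{1-\alpha}\ \text{ for CGANs}.$$
The derivatives are $1-m_x/x$ and $\log\frac{x}{\bar x}=\log\frac{2x}{m_x+x}$, respectively. In both cases, $\psi'(x)=\partial_q\ell(m_x,x)$ when $m_x\ge0$, which is the first claim.

For $r\le1$, the map $x\mapsto m_x$ is nonnegative and nondecreasing. Since $\partial_q\ell$ is nonincreasing in its first argument, we have, for either order of $g$ and $g'$,
$$\psi(g')-\psi(g)=\int_g^{g'}\partial_q\ell(m_x,x)\,dx\le\int_g^{g'}\partial_q\ell(m_g,x)\,dx=\ell(m_g,g')-\ell(m_g,g).$$
Integrating over $(v,y)$ proves the second claim. ∎

### B.5 Proofs of the corollaries

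**Corollary 1.** Inside the CNF window, $g_k\le B\mu$ implies $0\le m_{g_k}\le B\mu$. The inference gap of the selected model therefore has nonnegative weight and can be dropped. For any model with density $g^\circ$ and gap $\mathrm{IG}^\circ$, this gives
$$Q_k\le Q(g^\circ\mid g_k)+B\,\mathbb E\int\mu\,\mathrm{IG}^\circ\,dy+\Delta.$$
Continue as in (7) and apply Lemma 2. ∎

**Corollary 2.** Let $g^\circ$ minimize $D$ over $\mathcal G$. For $g,g'\in\mathcal G$, put $L=\log(g^\circ/g')$ and
$$Z_{g,g'}=w\,L(Y,V)+(1-w)\int L(y,V)\,g(y\mid V)\,dy.$$
As in the proof of Lemma 1, $\mathbb EZ_{g,g'}=Q(g'\mid g)-Q(g^\circ\mid g)$.

Below, $C$ denotes constants depending only on $I$, $B$, and $\varepsilon$. We have $|Z_{g,g'}|\le C$. Since $\log^2t\le Ch(t)$ on $[1/B,B]$,
$$\mathbb EZ_{g,g'}^2\le C\,\mathbb E\int L^2\mu\,dy\le C\big(D(g')+D(g^\circ)\big).$$
Let $\mathbb P_n$ denote the sample average. Bernstein's inequality, a union bound, and the AM–GM inequality show that, with probability at least $1-\delta$, all pairs satisfy
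$$\mathbb EZ_{g,g'}\le\mathbb P_nZ_{g,g'}+\frac{\kappa^2}4\big(D(g')+D(g^\circ)\big)+\frac{C\log(|\mathcal G|/\delta)}n.$$
Empirical maximization gives $\mathbb P_nZ_{g_k,g_{k+1}}\le0$. Bounding $Q(g^\circ\mid g_k)$ as in (7), we obtain (5) with $\Delta'=C\big(D(g^\circ)+\log(|\mathcal G|/\delta)/n\big)$. Lemma 2 completes the proof. ∎
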